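# Distributed Randomized PageRank Computation at the Rate of the Singular Value Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank orders web pages by the stationary vector of a stochastic matrix $M$, built from the links and a teleportation parameter $m>0$. Ishii and Tempo showed that $n$ pages communicating at random times can compute this vector with mean-square error $O(n/(mk))$ after $k$ steps. A later scheme converges exponentially at the rate $m/n$. For the same i.i.d. communication protocol, we propose a scheme whose speed is set by the singular value gap $\sigma$ of $M$. This gap is at least $m/2$, and for small $m$ it can be far larger than both $m$ and the inverse mixing time. Given a target $\varepsilon$ but no information on $\sigma$, the scheme attains root-mean-square error $\varepsilon$ in $O((n/\sigma)\log(2/(m\varepsilon)))$ steps on every directed graph without dangling nodes or self-links. We then show that, for small gaps, high accuracy and large $n$, no local algorithm improves on this order in the worst case over graphs with a prescribed lower bound on the gap. Relations to the power method and to asynchronous iteration are also discussed.

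## 1 Introduction

A search engine has to decide in which order to present the pages it finds. PageRank [1] bases this decision on a random surfer, who follows a link with probability $1-m$ and jumps to a uniformly chosen page with probability $m$. The value of a page is its stationary probability. Since the graphs involved are very large, it is natural to let the pages share the computation.

Ishii and Tempo [2] introduced a randomized framework for this purpose. At each step, one of the $n$ pages is chosen at random and exchanges values with its neighbors. Their main theorem states that the time average of the state converges to the PageRank vector in mean square. Its proof gives root-mean-square error $\varepsilon$ after $O(n/(m\varepsilon^2))$ steps. Almost sure convergence was established in [3].

Several exponentially convergent schemes have appeared since. Least-squares and projection methods are used in [4, 5, 6], and the scheme in [5] keeps the sum of the values equal to one. For general directed graphs, the best guarantee known to us in this framework is that of Suzuki and Ishii [7]. The expected $\ell_1$ error of their scheme is exactly $(1-m)(1-m/n)^k$, as one sees by summing the entries in their equation (26). It therefore needs about $(n/m)\ln(1/\varepsilon)$ steps, however well connected the graph is. Another line of work is the Red Light Green Light method [8], which normalizes its estimate by a global sum. For this method, rates in terms of the Poincaré constant are obtained in [9] for reversible and nearly reversible chains. Fast centralized solvers such as [10] lie outside the communication model considered here.

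In this paper, we develop a scheme whose rate is the singular value gap $\sigma$ of the surfer's chain, a quantity introduced by Chatterjee [11]. The scheme has three features. First, it requires neither reversibility nor knowledge of $\sigma$. Second, it works whenever the set of active links is i.i.d. in time and a positive lower bound on the activation probabilities is known. This includes both protocols of [2] and the outgoing-link protocol of [7]. Third, an active link carries a single number.

The main result is that $O((n/\sigma)\log(2/(m\varepsilon)))$ steps suffice for a prescribed accuracy $\varepsilon$ when one page is chosen per step. The gap is at least $m/2$, at least the Poincaré constant, and at least of the order of the inverse mixing time. Thus, for $\varepsilon\le m$, the order of [7] is improved by the factor $\sigma/m$, which is unbounded as $m\to0$. A matching worst-case lower bound holds for all local algorithms when the gap is small, $\varepsilon\le m^3$ and $n\ge\varepsilon^{-6}$. There is no gain in order when $\sigma$ is comparable to $m$, as it is for a fixed value such as $m=0.15$, and our constants are large. For that case we give a variant that retains the rate of [7].

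The approach builds on several known ideas. The connection between $\sigma$ and time averages is due to [11]. Eberle and Lörler [12, Corollary 9] observed that repeated averaging of an exact Markov semigroup converges exponentially at a rate of order $\sigma$. They also suggested fixing the number of repetitions and enlarging the window. Restarts from averages and geometric grids of restart times are familiar in optimization [13, 14], and holding the last transmitted value is standard in event-based consensus [15]. Our contribution is a local scheme in which the errors caused by random communication do not destroy the rate $\sigma$, together with the lower bounds.

The paper is organized as follows. Section 2 describes the problem and the gap. Section 3 presents the scheme and the main theorem. Lower bounds are given in Section 4, and Section 5 combines the scheme with asynchronous iteration. Section 6 concludes the paper. The longer proofs are in the Appendix.

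*Notation:* Stochastic matrices are column stochastic. We write $\mathbf 1$ for the vector of ones and $\mathcal H:=\{u\in\mathbb R^n:\mathbf 1^Tu=0\}$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. The coefficient of ergodicity of a stochastic matrix $K$ is $\tau(K):=\max\{\|Ku\|_1:u\in\mathcal H,\ \|u\|_1=1\}$.

## 2 The PageRank problem

A web is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n\ge2$ pages, where $(j,i)\in\mathcal E$ means that page $j$ links to page $i$. Let $n_j$ be the number of outgoing links of page $j$. The link matrix $A$ has entries $a_{ij}=1/n_j$ if $(j,i)\in\mathcal E$ and $a_{ij}=0$ otherwise. The following is assumed throughout. It also admits the problem without teleportation.

**Assumption 2.1.** Every page has an outgoing link, and no page links to itself. Either $m\in(0,1)$, or $m=0$ and $\mathcal G$ is strongly connected.

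Put
$$q:=1-m,\qquad M:=qA+\frac mn\mathbf 1\mathbf 1^T,\qquad L:=I-M.$$
The PageRank vector $x^*$ is the unique solution of $Mx^*=x^*$, $\mathbf 1^Tx^*=1$. It is positive, and $x_i^*\ge m/n$. We measure errors by
$$\langle u,v\rangle_*:=\sum_i\frac{u_iv_i}{x_i^*},\qquad \|u\|_*:=\langle u,u\rangle_*^{1/2}.$$
By the Cauchy–Schwarz inequality, $\|u\|\le\|u\|_1\le\|u\|_*$. Upper bounds in this norm therefore also hold in the Euclidean norm used in [2].

**Definition 2.2** ([11]). The singular value gap is
$$\sigma:=\min\{\|Lu\|_*:\ u\in\mathcal H,\ \|u\|_*=1\}.$$

The gap is positive because $x^*$ spans the kernel of $L$. Part (i) of the next lemma is standard, and part (ii) is a variant of [11, Theorem 1.4].

**Lemma 2.3.** Let $K$ be stochastic with $Kx^*=x^*$, let $u\in\mathbb R^n$, and put $f_i:=u_i/x_i^*$.

(i) We have $\|Ku\|_*\le\|u\|_*$. The form $Q_K(u):=2\langle u,(I-K)u\rangle_*$ satisfies
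$$Q_K(u)=\sum_{i,j}K_{ij}x_j^*(f_i-f_j)^2,\qquad \|(I-K)u\|_*^2\le Q_K(u)\le4\|u\|_*^2. \tag{1}$$

(ii) If $K$ is a convex combination of $I,M,\dots,M^t$, where $t\ge1$, then
$$\|(I-K)u\|_*\le t\|Lu\|_*,\qquad \sigma\ge\frac{1-\sqrt{\tau(K)}}{t}.$$
In particular, $m/2\le\sigma\le2$.

*Proof:* (i) The Cauchy–Schwarz inequality gives $(Ku)_i^2\le x_i^*\sum_jK_{ij}u_j^2/x_j^*$. Dividing by $x_i^*$ and summing proves the first claim. The identity in (1) follows by expanding the square, since the row sums and the column sums of $(K_{ij}x_j^*)$ are both given by $x^*$. The inequalities follow from the first claim and
$$\|(I-K)u\|_*^2=Q_K(u)-\|u\|_*^2+\|Ku\|_*^2.$$

(ii) The first bound follows from (i) and $I-M^s=(I+\dots+M^{s-1})L$. With $X:=\operatorname{diag}(x^*)$, the adjoint of $K$ is the stochastic matrix $K^\dagger=XK^TX^{-1}$. Both matrices preserve $\mathcal H$. Hence the squared norm of $K$ on $\mathcal H$ is an eigenvalue $\lambda$ of $K^\dagger K$ with an eigenvector $v\in\mathcal H$, and
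$$\lambda\|v\|_1\le\|Kv\|_1\le\tau(K)\|v\|_1.$$
Thus $\|(I-K)u\|_*\ge(1-\sqrt{\tau(K)})\|u\|_*$ on $\mathcal H$, which gives the second bound. Finally, take $K=M$ and use $\tau(M)\le1-m$ and (1). ∎

For instance, if $\tau(A^t)\le1/4$, then $\sigma\ge1/(2t)$ for every $m$, because $M^t=q^tA^t$ on $\mathcal H$. On the other hand, if $A$ has two distinct stationary vectors, their difference shows that $\sigma\le m$. In the next example, $1/\sigma$ is much smaller than the mixing time.

**Example 2.4.** Take a directed cycle of $\nu\ge2$ pages, and $\nu$ further pages that all link to the same page of the cycle. Let $m=\nu^{-2}$ and $K:=\nu^{-1}\sum_{t=1}^{\nu}M^t$. In the rows belonging to the cycle, all entries of $K$ are at least $q^\nu/\nu$. Hence $\tau(K)\le1-q^\nu\le1/2$, and $\sigma\ge1/(4\nu)$.

The power method $x(k+1)=Mx(k)$ started at $\mathbf 1/n$ satisfies
$$\|x(k+1)-x(k)\|_1=q^{k+1}\|(A^{k+1}-A^k)\mathbf 1/n\|_1=q^{k+1}.$$
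Its $\ell_1$ error is therefore at least $q^{k+1}/2$. For a small fixed accuracy, both the power method and the scheme of [7] need on the order of $\nu^2$ transmissions per link. The scheme below needs $O(\nu\log\nu)$.

## 3 A distributed randomized approach with restarts

We describe the communication link by link. Let $\eta_{ij}(k)=1$ if the link $(j,i)$ is active at time $k$, and $\eta_{ij}(k)=0$ otherwise.

**Assumption 3.1.** The arrays $\eta(k)$, $k\ge0$, are i.i.d. For a known $p\in(0,1]$, every link satisfies $p_{ij}:=\operatorname{Prob}\{\eta_{ij}(k)=1\}\ge p$.

Different links may be dependent at the same time step. The following protocols are covered.

- **(a)** A uniformly chosen page $\theta(k)$ activates its incoming and outgoing links, as in [2, Section 3]. Here $p=2/n$.
- **(b)** Each page activates its incoming and outgoing links independently with probability $\alpha$, as in [2, Section 5]. Here $p=1-(1-\alpha)^2$.
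- **(c)** A uniformly chosen page activates only its outgoing links, as in [7]. Here $p=1/n$.

Each link $(j,i)$ has a variable $z_{ij}$, known at both of its ends, which is refreshed when page $j$ transmits over the link. With the step size $h:=p/16$, the update is
$$z_{ij}(k+1)=\begin{cases}x_j(k)&\text{if }\eta_{ij}(k)=1,\\ z_{ij}(k)&\text{otherwise,}\end{cases} \tag{2}$$
$$x_i(k+1)=x_i(k)+hq\Bigl[\sum_ja_{ij}z_{ij}(k+1)-\sum_\ell a_{\ell i}z_{\ell i}(k+1)\Bigr]+hm\Bigl[\frac1n-x_i(k)\Bigr]. \tag{3}$$
Thus, while a link is silent, its two ends keep accounting for a flow at the rate they last agreed on. The initial state is deterministic, and $x(0)$ is a probability vector. The *standard start* is $x(0)=\mathbf 1/n$, $z(0)=0$, which requires no communication.

Time is divided into epochs of predetermined lengths. Suppose that an epoch begins at time $k_0$ and has length $N$. At its end, the state at time $k_0+N$ is replaced by the average
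$$\frac1N\sum_{k=k_0}^{k_0+N-1}\bigl(x(k),z(k)\bigr). \tag{4}$$
We call this a *restart*. Each page averages the variables that it holds, so a restart involves no messages.

The analysis has two steps. We first find a quadratic function whose mean does not increase under (2) and (3). We then show that a sufficiently long epoch reduces this mean by a fixed factor.

### 3.1 Link variables and the error dynamics

For an array $w=(w_{ij})$ indexed by the links and a vector $u\in\mathbb R^n$, define
$$\|w\|_*^2:=\sum_{i,j}\frac{a_{ij}w_{ij}^2}{x_j^*},\qquad (Ju)_{ij}:=u_j,\qquad (Bw)_i:=q\Bigl[\sum_\ell a_{\ell i}w_{\ell i}-\sum_ja_{ij}w_{ij}\Bigr].$$
The error of the pages, and the lags of the links before and after transmission, are
$$e(k):=x(k)-x^*,\qquad d(k):=Jx(k)-z(k),\qquad g_{ij}(k):=(1-\eta_{ij}(k))\,d_{ij}(k).$$

**Lemma 3.2.** (i) We have $e(k)\in\mathcal H$ for all $k$. One step of (2) and (3) takes the form
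$$e(k+1)=e(k)+\Delta(k),\qquad d(k+1)=g(k)+J\Delta(k), \tag{5}$$
where $\Delta(k):=h\,[-Le(k)+Bg(k)]$.

(ii) For all $u$ and $w$,
$$\|Ju\|_*=\|u\|_*,\qquad |\langle u,Bw\rangle_*|\le Q_M(u)^{1/2}\|w\|_*,\qquad \|Bw\|_*\le2\|w\|_*.$$

*Proof:* (i) When (3) is summed over $i$, each link appears twice with opposite signs. Hence $\mathbf 1^Tx=1$ is preserved by (3), and it is also preserved by (4). Substituting $z(k+1)=Jx(k)-g(k)$ into (3) gives (5).

(ii) The first identity holds because $A$ is stochastic. With $f_i=u_i/x_i^*$, we have
$$\langle u,Bw\rangle_*=\sum_{i,j}qa_{ij}w_{ij}(f_j-f_i).$$
The second claim follows from the Cauchy–Schwarz inequality, $qa_{ij}\le M_{ij}$ and (1). For the third, take $u=Bw$ and use (1) again. ∎

The property $e(k)\in\mathcal H$ is essential. The matrix $I-qA$ has the eigenvalue $m$ with left eigenvector $\mathbf 1$, and the corresponding error in the total value is what fixes the rate in [7]. In our scheme this error is zero on every sample path.

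Now let
$$V(k):=\|e(k)\|_*^2+\|d(k)\|_*^2,$$
and let $E_k$ denote expectation conditioned on $\eta(0),\dots,\eta(k-1)$.

**Lemma 3.3.** Under Assumption 3.1, one step of (2) and (3) satisfies
$$E_k[V(k+1)]\le V(k)-3h\|d(k)\|_*^2. \tag{6}$$

*Proof:* We omit the argument $k$ and put $\beta:=Q_M(e)^{1/2}$ and $\gamma:=\|g\|_*$. By (1) and Lemma 3.2,
$$\|\Delta\|_*\le h(\beta+2\gamma),\qquad 2\langle e,\Delta\rangle_*\le-h\beta^2+2h\beta\gamma.$$
Expanding the squared norms in (5) gives
$$V(k+1)\le\|e\|_*^2+\gamma^2+h\bigl[-\beta^2+4\beta\gamma+4\gamma^2+2h(\beta+2\gamma)^2\bigr].$$
We have $4\beta\gamma\le\beta^2/2+8\gamma^2$. Since $h\le1/16$, we also have $2h(\beta+2\gamma)^2\le\beta^2/4+\gamma^2$. Hence
$$V(k+1)\le\|e\|_*^2+(1+13h)\gamma^2.$$
Finally, $E_k[\gamma^2]\le(1-p)\|d\|_*^2=(1-16h)\|d\|_*^2$, and $(1+13h)(1-16h)\le1-3h$. ∎

### 3.2 Mean-square convergence of the restarted scheme

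The next proposition describes the effect of one epoch.

**Proposition 3.4.** Let Assumption 3.1 hold, and consider an epoch of length $N$ beginning at time $k_0$. The value $V^+$ of $V$ after the restart satisfies
$$E_{k_0}[V^+]\le\min\Bigl\{1,\ \frac{8}{(\sigma hN)^2}\Bigr\}\,V(k_0).$$

Averaging persistent random noise reduces a mean-square error only at the order $1/N$, as in [2]. The order $1/N^2$ is possible here because, by (6), the total energy of the lags is bounded independently of $N$. Moreover, an epoch that is too short does no harm, so the epoch lengths can be chosen without knowing $\sigma$.

We now state the main result of the paper.

**Theorem 3.5.** Consider the scheme (2)–(4) under Assumptions 2.1 and 3.1.

(i) Fix an integer $r\ge1$, and run $r$ epochs of each of the lengths $2,4,8,\dots$, in this order. Then $x(k)\to x^*$ in mean square and with probability one, and
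$$E\bigl[\|x(k)-x^*\|_*^2\bigr]\le8^{-r}V(0)\qquad\text{for all }k\ge\frac{512\,r}{p\,\sigma}. \tag{7}$$

(ii) Let $m>0$ and $\varepsilon\in(0,1)$. With the standard start and $r=\lceil\log_8(2/(m\varepsilon^2))\rceil$, the error bound in (7) is at most $\varepsilon^2$.

(iii) If instead all epochs have the same length $N\ge128/(p\sigma)$, then
$$E\bigl[\|x(k)-x^*\|_*^2\bigr]\le8^{-\lfloor k/N\rfloor}V(0)\qquad\text{for all }k\ge0.$$

The proposition and the theorem are proved in Appendix A.1. The threshold in (7) is $256nr/\sigma$ for protocol (a), at most $512r/(\alpha\sigma)$ for (b), and $512nr/\sigma$ for (c). In each case, a link carries $O(r/\sigma)$ numbers on average up to that time.

We add some remarks on implementation. As in [2], the pages know $n$ and $m$ and share the time index $k$. Between contacts and restarts, (3) is a scalar affine recursion with constant coefficients, so a page can advance it in closed form. The entries of $x(k)$ may be negative during the transient. Reporting their positive parts can only reduce the error.

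Under protocol (c) with the standard start, all links leaving page $j$ hold the same value $z_j$. Page $i$ then needs only $x_i$, $z_i$, the inflow $\sum_ja_{ij}z_j$, and the running sums of these three numbers. The chosen page $j$ sends $(x_j-z_j)/n_j$ over its outgoing links, and each recipient adds this to its inflow. No list of incoming links is required.

## 4 Lower bounds on the convergence time

We examine the dependence on $\sigma$ in two ways. The first result concerns arbitrary local algorithms on worst-case webs. The second concerns a narrower class of methods, but applies to each individual web.

### 4.1 Local algorithms

Consider protocol (a). Initially, each page knows its own label, the labels of its incoming and outgoing neighbors, and the weights $a_{ij}$ of these links. At time $k$, page $\theta(k)$ and all its neighbors pool everything they know.

In a *local algorithm*, the estimate $x_i(k)$ is any function of the knowledge of page $i$, the parameters $k,n,m$, the sequence $\theta$, and a shared random seed. Message size, memory and computation are unrestricted. This class contains the single-page schemes of [2, 6, 7] and our scheme with the standard start.

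**Theorem 4.1.** There is an absolute constant $c\in(0,1/8]$ with the following property. Let $b\ge2$ and $D\ge1$ be integers, let $0<m\le1/(4b)$, and let $n\ge16\cdot6^{5D}/m$. Then there are two webs with $n$ pages and $\sigma\ge c/b$ such that, for every local algorithm and every $k\le nbD/32$,
$$E\bigl[\|x(k)-x^*\|^2\bigr]>\Bigl(\frac{6^{-D}}{17b}\Bigr)^2$$
on at least one of them.

The proof is given in Appendix A.2. Like other lower bounds for networks (see, e.g., [16]), it uses the finite speed at which information travels. The main task is to keep the gap of order at least $1/b$ however large $D$ is and however small $m$ is.

**Corollary 4.2.** Let $0<m/2\le s\le c/2$, $0<\varepsilon\le m^3$ and $n\ge\varepsilon^{-6}$. The least $k$ at which some local algorithm attains $E[\|x(k)-x^*\|^2]\le\varepsilon^2$ on all webs with $n$ pages and $\sigma\ge s$ is
$$\Theta\Bigl(\frac ns\ln\frac1\varepsilon\Bigr),$$
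with absolute implied constants.

*Proof:* The upper bound is Theorem 3.5 (ii). For the lower bound, put $b:=\lfloor c/s\rfloor$ and $D:=\lfloor\log_6(1/(17b\varepsilon))\rfloor$. Then $2\le b\le1/(4m)$ and $s\le c/b\le2s$. Since $\varepsilon^{1/3}\le m\le1/8$,
$$\frac1{17b\varepsilon}\ge\frac4{17}\varepsilon^{-2/3}\ge\varepsilon^{-1/3}\ge8.$$
Thus $D\ge1$ and $D\ge\frac16\log_6(1/\varepsilon)$. Also $16\cdot6^{5D}/m\le\varepsilon^{-6}$, so Theorem 4.1 applies. Its error bound is at least $\varepsilon^2$ by the choice of $D$. ∎

### 4.2 Relations to the power method

A centralized polynomial method returns $P(M)x(0)$, where $P$ is a real polynomial with $P(1)=1$. For a fixed $m$, call it *$C$-stable* if $\|P(M)u\|_*\le C\|u\|_*$ for all $u\in\mathcal H$ on all webs of all sizes. By Lemma 2.3, the power method and its damped, averaged and restarted versions are 1-stable. Methods tuned to a particular spectrum need not be stable.

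**Theorem 4.3.** Let $P$ be $C$-stable of degree $T$. Suppose that, on a given web with gap $\sigma$, we have $\|P(M)u\|_*\le\|u\|_*/2$ for all $u\in\mathcal H$. Then
$$T\ge\frac1{2(C+1)\sigma}.$$

*Proof:* Write $|R|_\infty$ for the maximum modulus of a polynomial $R$ on the closed unit disc. We use Bernstein's inequality $|P'|_\infty\le T|P|_\infty$ [17]. We also use von Neumann's inequality [18], which states that $R(K)$ has norm at most $|R|_\infty$ for every Hilbert space contraction $K$.

On directed cycles, the eigenvalues of $M$ on $\mathcal H$ are $q\zeta$, where $\zeta\ne1$ ranges over the roots of unity. Stability and continuity give $|P(\lambda)|\le C$ for $|\lambda|=q$. The maximum principle for $\lambda^{-T}P(\lambda)$ on $|\lambda|\ge q$ then gives $|P|_\infty\le Cq^{-T}$.

The polynomial $R(\lambda):=(1-P(\lambda))/(1-\lambda)$ is the average of $P'$ over the segment from $\lambda$ to $1$. Hence $|R|_\infty\le CTq^{-T}$. For a unit vector $u\in\mathcal H$ with $\|Lu\|_*=\sigma$, we obtain
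$$\tfrac12\le\|u-P(M)u\|_*=\|R(M)Lu\|_*\le CTq^{-T}\sigma.$$
Therefore $2CT\sigma\ge q^T\ge1-mT\ge1-2\sigma T$. ∎

Such a method uses every link $T$ times. In comparison, take $z(0)=Jx(0)$ and $r=1$ in Theorem 3.5. Under protocols (a)–(c), our scheme then halves the root-mean-square error in $\|\cdot\|_*$ with $O(1/\sigma)$ expected transmissions per link. For this task, it is within a factor $O(C+1)$ of every $C$-stable polynomial method on every web.

## 5 Combination with asynchronous iteration

When $\sigma$ is close to $m$, the constant in (7) is worse than that of [7]. This can be remedied by switching, at a predetermined time $k_1$, to the classical asynchronous iteration [19]. For $k\ge k_1$, we keep (2), make no further restarts, and replace (3) by
$$x_i(k)=q\sum_ja_{ij}z_{ij}(k)+\frac mn. \tag{8}$$

**Proposition 5.1.** Let Assumption 3.1 hold, and let $m,\delta,\varepsilon\in(0,1)$. Use the standard start and the schedule of Theorem 3.5 (i), with
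$$r=\lceil\ln(4m^{-3/2}/\varepsilon)\rceil,\qquad k_1=\lceil\delta r/(mp)\rceil.$$
Then $E\|x(k)-x^*\|_1\le\varepsilon$ for all $k\ge k_1+r/(mp)$. If $\sigma\ge512m/\delta$, the same bound holds for all $k\ge512r/(p\sigma)$.

*Proof:* For $k\ge k_1$, let $\rho(k):=\sum_{i,j}a_{ij}|d_{ij}(k)|$. By (8),
$$e_i=q\sum_ja_{ij}(z_{ij}-x_j^*)=q\sum_ja_{ij}(e_j-d_{ij}), \tag{9}$$
so $\|e\|_1\le\rho/m$. Refreshing the link $(j,i)$ removes $a_{ij}|d_{ij}|$ from $\rho$. The resulting change of $x_i$ adds at most $qa_{ij}|d_{ij}|$. Hence $E_k[\rho(k+1)]\le(1-mp)\rho(k)$.

Let $V_1$ be the value of $V$ at time $k_1$, before $x$ is reset by (8). By the first equality in (9) and the Cauchy–Schwarz inequality,
$$\rho(k_1)\le2\sum_{i,j}a_{ij}|z_{ij}(k_1)-x_j^*|\le2\|z(k_1)-Jx^*\|_*\le2\sqrt{2V_1},$$
where the last step uses $z-Jx^*=Je-d$. Consequently,
$$E\|e(k)\|_1\le\frac2m\sqrt{2E[V_1]}\,(1-mp)^{k-k_1},\qquad k\ge k_1.$$
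Appendix A.1 shows that $E[V_1]\le V(0)\le2/m$, which proves the first claim.

If $\sigma\ge512m/\delta$, then $k_1\ge512r/(p\sigma)$. From time $512r/(p\sigma)$ up to the switch, Appendix A.1 gives $E[V]\le8^{-r}\cdot2/m\le\exp(-2r)\cdot2/m$. This proves the second claim both before and after the switch. ∎

Under protocol (c), the first bound is asymptotic to $(1+\delta)(n/m)\ln(1/\varepsilon)$ as $\varepsilon\to0$. Thus a single algorithm, with the same communication as [7], retains its rate up to a factor of about $1+\delta$ on every web, and attains the order $\sigma/n$ whenever $\sigma\ge512m/\delta$.

## 6 Conclusion

We have presented a distributed randomized PageRank scheme that combines held link values with restarted time averages. Under i.i.d. link activations, its mean-square convergence is governed by the singular value gap, without any reversibility assumption. The resulting order is optimal among local algorithms in the range of Corollary 4.2. The analysis assumes a common time index, and that both ends of a link know when a transmission has taken place. Communication delays and undetected message losses remain to be studied.

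## A Appendix

### A.1 The restarted update scheme

*Proof of Proposition 3.4:* Condition on the past and shift time so that $k_0=0$. In this proof, the state at time $N$ is the one before the restart. For a random vector or array $Y$, write $[Y]:=(E\|Y\|_*^2)^{1/2}$, which is a norm. Lemma 3.3 gives
$$E[V(k)]\le V(0)\quad(0\le k\le N),\qquad \sum_{k=0}^{N-1}[d(k)]^2\le\frac{V(0)}{3h}. \tag{10}$$
Below, sums over $k$ run from $0$ to $N-1$. After the restart, the error and the lag are
$$\bar e=\frac1N\sum_ke(k),\qquad \bar d=\frac1N\sum_kd(k).$$
Convexity and (10) give $E[V^+]\le V(0)$.

For the other bound, we first estimate the accumulated lags. Put
$$w:=z(N)-z(0),\qquad \mu_{ij}:=\frac1{p_{ij}}\sum_k(\eta_{ij}(k)-p_{ij})\,d_{ij}(k).$$
By (2), $w_{ij}=\sum_k\eta_{ij}(k)d_{ij}(k)$. Therefore
$$\sum_kd_{ij}(k)=\frac{w_{ij}}{p_{ij}}-\mu_{ij},\qquad \sum_kg_{ij}(k)=\frac{1-p_{ij}}{p_{ij}}\,w_{ij}-\mu_{ij}. \tag{11}$$
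Since $z(k)-Jx^*=Je(k)-d(k)$ has norm at most $\sqrt{2V(k)}$, we have $[w]\le2\sqrt{2V(0)}$.

For each link, the terms of $\mu_{ij}$ are martingale differences. Thus
$$E[\mu_{ij}^2]=\frac{1-p_{ij}}{p_{ij}}\sum_kE[d_{ij}(k)^2].$$
The squared norm of an array has no cross terms between links, so their dependence plays no role. By (10),
$$[\mu]^2\le\frac{V(0)}{3hp}=\frac{V(0)}{48h^2}.$$
Inserting these bounds into (11) and using $h/p=1/16$, we obtain
$$h\Bigl[\sum_kd(k)\Bigr],\ \ h\Bigl[\sum_kg(k)\Bigr]\ \le\ \Bigl(\frac{2\sqrt2}{16}+\frac1{\sqrt{48}}\Bigr)\sqrt{V(0)}\ \le\ \frac13\sqrt{V(0)}. \tag{12}$$

Next, summing the first equation in (5) gives
$$hN\,L\bar e=e(0)-e(N)+hB\sum_kg(k).$$
By (10), (12) and Lemma 3.2 (ii), it follows that $hN[L\bar e]\le\frac83\sqrt{V(0)}$. Because $\bar e\in\mathcal H$, the definition of $\sigma$ yields
$$[\bar e]\le\frac{8\sqrt{V(0)}}{3\sigma hN}.$$
From (12) and $\sigma\le2$, we also have
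$$[\bar d]\le\frac{2\sqrt{V(0)}}{3\sigma hN}.$$
Adding the squares and using $68/9<8$ completes the proof. ∎

*Proof of Theorem 3.5:* By Proposition 3.4, $E[V]$ does not increase from the beginning of one epoch to the beginning of the next. If the epoch has length $N\ge128/(p\sigma)$, then $\sigma hN\ge8$, so $E[V]$ is reduced by a factor of at least 8. Within an epoch, $E[V(k)]$ is at most its value at the beginning, by (10). Since $\|e(k)\|_*^2\le V(k)$, this proves (iii).

For (i), let $N_*$ be the least power of two with $N_*\ge128/(p\sigma)$. Then $64\le N_*<256/(p\sigma)$. The $r$ epochs of length $N_*$ are completed at time
$$r(2N_*-2)<\frac{512r}{p\sigma}.$$
From then on, $E[V(k)]\le8^{-r}V(0)$, which gives (7).

Every later epoch contributes a further factor $1/8$, so $x(k)\to x^*$ in mean square. Within an epoch beginning at $k_0$, the process $V$ is a nonnegative supermartingale. It therefore exceeds a level $\lambda>0$ during that epoch with probability at most $E[V(k_0)]/\lambda$. These probabilities are summable over the epochs, and the Borel–Cantelli lemma gives convergence with probability one.

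For (ii), the standard start satisfies $\|e(0)\|_*^2=\|x(0)\|_*^2-1$ and $\|d(0)\|_*=\|x(0)\|_*$. Since $x_i^*\ge m/n$, we have $\|x(0)\|_*^2\le1/m$. Hence $V(0)\le2/m$, and $8^{-r}V(0)\le\varepsilon^2$. ∎

### A.2 Proof of Theorem 4.1

Fix $b\ge2$ and $0<m\le1/(4b)$, so that $q^b\ge3/4$ and $m\le1/8$. For $D\ge1$ and $n\ge16\cdot6^D/m$, we construct a web $\mathcal G_D$ as follows.

There are *junction* pages $v_0,\dots,v_D$. A *lane* is a directed path of $b$ links from a junction to a junction, whose $b-1$ interior pages belong to no other lane. From $v_t$, three lanes lead to $v_{\max\{t-1,0\}}$. If $t<D$, one more lane leads to $v_{t+1}$. The *block* $\mathcal C_t$ consists of $v_t$ and the interior pages of the lanes leaving it. The blocks together contain at most $4b(D+1)\le(D+1)/m\le n/2$ pages. Each remaining page is a *leaf*, with no incoming link and a single link to $v_0$.

The two webs of the theorem are $\mathcal G_D$ and $\mathcal G_{5D}$.

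*Step 1: The PageRank values.* Let $y_t$ be the value of $v_t$, and write $x^*(\mathcal U)$ for the total value of a set $\mathcal U$. Every leaf has value $m/n$, so $y_0\ge qm/2\ge m/4$. Following the lane from $v_t$ to $v_{t+1}$ gives
$$y_{t+1}\ge q^by_t/4\ge y_t/6. \tag{13}$$
Hence $y_t\ge6^{-D}m/4\ge4/n$ for all $t$.

The $s$th interior page of a lane leaving $v_t$ has value
$$q^s\frac{y_t}{n_{v_t}}+(1-q^s)\frac1n,\qquad n_{v_t}\in\{3,4\}.$$
This is at least $1/n$, and it lies between $\frac34y_t/n_{v_t}$ and $y_t/n_{v_t}$. Thus
$$\frac1n\le x_i^*\le y_t\quad(i\in\mathcal C_t),\qquad \frac34by_t\le x^*(\mathcal C_t)\le by_t. \tag{14}$$

For $t\ge1$, let $\mathcal U:=\mathcal C_t\cup\dots\cup\mathcal C_D$. Let $F_{\rm in}$ and $F_{\rm out}$ be the sums of $a_{ij}x_j^*$ over the links entering and leaving $\mathcal U$. Summing the PageRank equation over $\mathcal U$ and using (14), we obtain
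$$q(F_{\rm in}-F_{\rm out})=m\bigl(x^*(\mathcal U)-|\mathcal U|/n\bigr)\ge0.$$
The only entering link is the last link of the lane from $v_{t-1}$ to $v_t$, so $F_{\rm in}\le y_{t-1}/4$. The three lanes from $v_t$ to $v_{t-1}$ give $F_{\rm out}\ge9y_t/16$. Together with (14), this shows
$$y_t\le\frac49y_{t-1},\qquad x^*(\mathcal C_t)\le\frac{16}{27}x^*(\mathcal C_{t-1}). \tag{15}$$

The leaves have total value at most $m$. Hence $1\le m+\frac95by_0$, which gives $y_0\ge1/(3b)$. Also $y_0\le4/(3b)$ by (14). By (13) and (15),
$$\frac{6^{-D}}{3b}\le y_D\le\frac4{3b}\Bigl(\frac49\Bigr)^D. \tag{16}$$

*Step 2: The gap.* Let $K:=(4b)^{-1}\sum_{s=0}^{4b-1}M^s$. Put $\mathcal T_j:=\mathcal C_{\max\{t-1,0\}}$ if $j\in\mathcal C_t$, and $\mathcal T_j:=\mathcal C_0$ if $j$ is a leaf.

From $j$ one reaches any $i\in\mathcal T_j$ as follows: go to the first junction in at most $b-1$ steps, traverse at most two full lanes, and take at most $b-1$ further steps. This walk has length less than $4b$ and leaves a junction at most three times. Therefore
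$$K_{ij}\ge\frac1{4b}\Bigl(\frac34\Bigr)^44^{-3},\qquad i\in\mathcal T_j.$$
By (14), $x_i^*/x^*(\mathcal T_j)\le4/(3b)$. Hence, for an absolute constant $c_1\in(0,1)$,
$$K_{ij}\ge c_1\frac{x_i^*}{x^*(\mathcal T_j)},\qquad i\in\mathcal T_j. \tag{17}$$

Given $u\in\mathcal H$, put $f_i:=u_i/x_i^*-\kappa$, where $\kappa$ is chosen so that the $x^*$-weighted mean of $f$ over $\mathcal C_0$ is zero. With the norm $|f|:=(\sum_jx_j^*f_j^2)^{1/2}$, we have $|f|^2=\|u\|_*^2+\kappa^2$. Let $\hat f_j$ be the $x^*$-weighted mean of $f$ over $\mathcal T_j$. It vanishes on $\mathcal C_0$, $\mathcal C_1$ and the leaves. Jensen's inequality and (15) give
$$|\hat f|^2\le\sum_{t=2}^D\frac{x^*(\mathcal C_t)}{x^*(\mathcal C_{t-1})}\sum_{i\in\mathcal C_{t-1}}x_i^*f_i^2\le\frac{16}{27}|f|^2\le\Bigl(\frac45\Bigr)^2|f|^2.$$
By (1), (17) and Jensen's inequality again,
$$Q_K(u)\ge c_1|f-\hat f|^2\ge\frac{c_1}{25}|f|^2\ge\frac{c_1}{25}\|u\|_*^2.$$
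On the other hand, Lemma 2.3 (ii) gives $Q_K(u)\le8b\|u\|_*\|Lu\|_*$. Thus $\sigma\ge c/b$ with $c:=c_1/200$, for every $D$.

*Step 3: The spread of information.* Now let $n\ge16\cdot6^{5D}/m$. Label the pages so that $v_t$ in $\mathcal G_D$ coincides with $v_{t+4D}$ in $\mathcal G_{5D}$, and so that the lanes between consecutive junctions coincide accordingly. Call the common last junction the *tip*. By (16) and $(4/9)^5<1/48$, its values in the two webs differ by at least
$$\frac{6^{-D}}{3b}-\frac4{3b}48^{-D}\ge\frac{6^{-D}}{6b}=:\xi.$$

Measure distances from the tip, ignoring the directions of links. For each distance up to $bD$, the two webs have the same pages at that distance, and there are at most four of them. Pages at distance less than $bD$ have the same initial knowledge in both webs.

Run a local algorithm on both webs with the same sequence $\theta$ and the same seed. Set $\phi(0):=bD$. Let $\phi(k+1):=\phi(k)-2$ if $\phi(k)\ge1$ and $\theta(k)$ is at distance $\phi(k)$ or $\phi(k)-1$. Otherwise let $\phi(k+1):=\phi(k)$.

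We claim that every page at distance less than $\phi(k)$ has the same knowledge in both runs at time $k$. This follows by induction from three cases.

- If $\theta(k)$ is at distance at most $\phi(k)-2$, then each page involved has the same knowledge in both runs.
- If it is at distance greater than $\phi(k)$, then no page at distance less than $\phi(k)$ is involved.
- In the remaining case, no page at distance less than $\phi(k)-2$ is involved.

At each step, $\phi$ decreases with conditional probability at most $8/n$. For $k\le nbD/32$, it follows that
$$E[bD-\phi(k)]\le16k/n\le bD/2.$$
By Markov's inequality, $\phi(k)\ge1$ with probability at least $1/2$. On this event, the tip reports the same estimate in both runs, so its two squared errors add up to at least $\xi^2/2$. Consequently, on one of the two webs,
$$E\bigl[\|x(k)-x^*\|^2\bigr]\ge\frac{\xi^2}8=\frac{6^{-2D}}{288\,b^2}>\Bigl(\frac{6^{-D}}{17b}\Bigr)^2.$$
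This completes the proof. ∎
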